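# A SHARP LONG-TIME ERROR FLOOR FOR COMBINED IMPORTANCE WEIGHTS AND RESAMPLING WEIGHTS IN MIXING MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Le Gland's particle approximation, one factor of each weight drives multinomial resampling, while the other accumulates along the ancestral lines. The asymptotic variance typically grows exponentially with time, which suggests that the weights collapse. It is shown here that resampling noise prevents this. For strongly mixing models, with $N$ particles and log importance factors bounded by $\delta\le1$, the error on normalized distributions is $O(N^{-1/2}+\delta)$ in probability, uniformly in time. The time averages of the mean square error and of the absolute bias are $O(1/N+\delta^2)$. For nondegenerate importance factors and test functions, the order of the error cannot be improved at any time $n\ge N$, and the effective sample size is then of exact order $\min(N,\delta^{-2})$ in probability. In a two-state model, the long-time mean square error is equivalent to $1/N+\delta^2$ as $N\to\infty$ and $\delta\to0$ at arbitrary relative rates, whereas it exceeds $1$ under residual, stratified or systematic resampling.

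## INTRODUCTION

Let $\mu_n$ be the normalized Feynman–Kac distribution on a standard Borel space $E$ given by
$$\langle\mu_n,\phi\rangle\ \propto\ \int_E\cdots\int_E\phi(x_n)\prod_{k=0}^nW_k^{\rm imp}(x_{k-1},x_k)\,W_k^{\rm red}(x_{k-1},x_k)\,P_k(x_{k-1},dx_k),$$
where the $P_k$ are Markov kernels and the three factors of index $0$ do not depend on $x_{-1}$. Le Gland [8] approximates $\mu_n$ by $N$ particles which are resampled according to $W_k^{\rm red}$ alone, and which carry the product of the $W_k^{\rm imp}$ along their ancestral lines. Their positions depend only on the *reference model*, in which $W_k^{\rm imp}\equiv1$. One run therefore serves many alternate models, and gives approximations that are smooth in a parameter (see also [13, 14]).

The central limit theorem of [8] holds for fixed $n$, with a variance that typically grows exponentially in $n$, and [8, Remark 1.1] warns that accuracy is lost away from the reference model. This paper determines how much accuracy is lost when $n$ is not held fixed.

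Since the importance weights are never reset, one might expect them to concentrate on a single particle, as in sequential importance sampling [7]. They do not. Assume that the reference model is strongly mixing (Assumption M below), that $|\log W_k^{\rm imp}|\le\delta\le1$ and that $|\phi|\le1$. Put
$$\varepsilon^2=\frac1N+\delta^2 .$$

- The time averages of the mean square error and of the absolute bias are $O(\varepsilon^2)$ (Theorem 3.2).
- At every time, the error is $O(\varepsilon)$ and the inverse effective sample size is $O(\varepsilon^2)$, in probability and uniformly in $n$, $N$ and $\delta$ (Theorem 4.2).
- If the importance factors and the test function are nondegenerate, these last two orders are attained at every time $n\ge N$ (Theorem 5.1). In particular, no number of particles removes a long-time error of order $\delta$.
- In a two-state model, the long-time mean square error is $(1+o(1))\,\varepsilon^2$ as $\varepsilon\to0$ (Theorem 6.1).

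Informally, path degeneracy limits weight degeneracy. Multinomial resampling either kills or multiplies a group of $r$ heavy particles within about $r$ steps, while log-weights need about $\delta^{-2}$ steps to separate. The two effects balance at $r\approx\delta^{-2}$.

Time-uniform bounds are classical when the whole weight is used for resampling [4]. They have been extended to schemes whose interaction keeps the effective sample size proportional to $N$ [12, 15]. In all these schemes the resampling step sees the weights that it has to control. For weights that it does not see, the available results describe the growth of the asymptotic variance [8, 10], or stabilize the weights by discounting them [14]. I know of no earlier bound for the unmodified weights that is uniform in both $n$ and $N$.

Section 1 gives the algorithm and the assumptions, and Section 2 gives moment estimates. The upper bounds are proved in Sections 3 and 4, the lower bound in Section 5, and the exact constant in Section 6. The scope of the results is discussed in the Conclusion.

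Throughout, $c$ and $C$ are positive constants which may change from line to line. They depend only on $\kappa$ in Assumption M, and also on $\sigma$ and $t_*$ where Assumption D is used. They never depend on $n$, $N$ or $\delta$. The notation $a\asymp a'$ means $ca\le a'\le Ca$.

## 1. PARTICLE APPROXIMATION AND ASSUMPTIONS

Start from a fictitious generation $-1$, with identical positions, $w_{-1}^i=1/N$ and $S_{-1}^i=0$. For $k\ge0$, given the history $\mathcal F_{k-1}$, draw independently for $i=1,\dots,N$
$$\tau_k^i\sim(w_{k-1}^1,\dots,w_{k-1}^N)\qquad\text{and}\qquad\xi_k^i\sim P_k(\xi_{k-1}^{\tau_k^i},dx').$$
With $\ell_k=\log W_k^{\rm imp}$, set
$$w_k^i\propto W_k^{\rm red}(\xi_{k-1}^{\tau_k^i},\xi_k^i),\qquad S_k^i=S_{k-1}^{\tau_k^i}+\ell_k(\xi_{k-1}^{\tau_k^i},\xi_k^i),\qquad u_k^i=\frac{e^{S_k^i}}{\sum_jw_k^je^{S_k^j}},$$
where $\sum_iw_k^i=1$. The approximation of [8] and its inverse effective sample size are
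$$\mu_k^N=\sum_{i=1}^Nu_k^iw_k^i\,\delta_{\xi_k^i}\qquad\text{and}\qquad I_k=\sum_{i=1}^N(u_k^iw_k^i)^2\in[1/N,1].$$

**Assumption M.** There are $\kappa\ge1$, $0<\delta\le1$ and probability distributions $\lambda_k$ such that, for all $k\ge0$ and $x\in E$,
$$\kappa^{-1}\lambda_k\le P_k(x,\cdot)\le\kappa\lambda_k,\qquad\kappa^{-1}\le W_k^{\rm red}\le\kappa,\qquad|\ell_k|\le\delta .$$

This assumption is always in force. It gives $w_k^i\asymp1/N$, hence
$$I_k\asymp J_k:=\frac{\sum_ie^{2S_k^i}}{(\sum_ie^{S_k^i})^2}.$$

Let $R_k^0=W_k^{\rm red}P_k$, and let $\mathbb Q_n$ be the probability distribution of a path $(X_0,\dots,X_n)$ proportional to $\prod_{k=0}^nR_k^0(x_{k-1},dx_k)$. Write
$$\Delta_{m,m+t}=\sum_{k=m+1}^{m+t}\ell_k(X_{k-1},X_k).$$
The lower bound also requires the following nondegeneracy.

**Assumption D.** There are $\sigma>0$ and $t_*\ge1$ such that ${\rm var}(\Delta_{m,m+t},\mathbb Q_n)\ge\sigma^2\delta^2t$ whenever $m\ge0$, $t\ge t_*$ and $m+t\le n$.

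**Remark 1.1.** Suppose that $\ell_k$ depends only on its second argument, and that ${\rm var}(\ell_k,\lambda_k)\ge s^2\delta^2$. Then Assumption D holds with $\sigma^2=s^2/(2\kappa^8)$. Indeed, given the states at times of one parity, the other states are independent, with densities at least $\kappa^{-8}$ with respect to the $\lambda_k$. Some condition of this kind is necessary: if the sum of the $\ell_k$ telescopes and stays bounded, then $I_k\asymp1/N$ for all $k$.

**Remark 1.2.** With constant resampling weights and independent increments, $(S_k^i)$ is a random walk indexed by a Wright–Fisher genealogy. Moran [9] and Kingman [6] showed that such a population stays coherent. Its spread is of order $\delta\sqrt N$, which controls the weights only when $N\delta^2$ is bounded. Otherwise the weights are determined by the upper edge of the population. Gaps near this edge were studied by Ramola, Majumdar and Schehr [11] for critical branching Brownian motion.

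## 2. MOMENT ESTIMATES ALONG THE ANCESTRAL LINES

Fix the final time $n$ and write $\mathbb Q=\mathbb Q_n$. Subtracting a constant from $\ell_k$ changes none of the normalized quantities. It is therefore assumed in the proofs that each $\ell_k$ is centered under $\mathbb Q$, with oscillation at most $2\delta$.

Let $h_k^0=R_{k+1}^0\cdots R_n^01$. Since $R_k^0(x,\cdot)\le\kappa^4R_k^0(y,\cdot)$, it holds that $h_k^0(x)\le\kappa^4h_k^0(y)$. Under $\mathbb Q$ the path is a Markov chain, whose transitions satisfy
$$Q_k(x,dx')=\frac{R_k^0(x,dx')\,h_k^0(x')}{h_{k-1}^0(x)}\le\kappa^8Q_k(y,dx').\tag{1}$$
Each $Q_k$ thus contracts oscillations by a factor $\rho\in(0,1)$ depending only on $\kappa$. Let $\mathbb Q_{m,x}$ denote probability and expectation for this chain started from $X_m=x$.

**Lemma 2.1.** *Let $t\ge1$, $m+t\le n$ and $\Delta=\Delta_{m,m+t}$.*

*(i) For all real $\beta$,*
$$e^{-C|\beta|\delta}\le\mathbb Q_{m,x}[e^{\beta\Delta}]\le e^{C|\beta|\delta+C\beta^2\delta^2t}.$$
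*The terms $C|\beta|\delta$ can be omitted if $m=-1$.*

*(ii) Under Assumption D, for each $A\ge1$ there are $q(A)>0$ and $t(A)\ge1$, depending only on $A,\kappa,\sigma,t_*$, such that for $m\ge0$ and $t\ge t(A)$,*
$$\mathbb Q_{m,x}(\Delta\ge A\delta\sqrt t)\ge q(A).$$

*Proof.* (i) Centering and contraction give $|\mathbb Q_{k,x}[\ell_j]|\le2\delta\rho^{j-k-1}$ for $j>k$. Hence the mean of $\Delta$ and the increments of its Doob martingale are bounded by $C\delta$, and the mean vanishes if $m=-1$. Apply the Jensen inequality and the Hoeffding lemma.

(ii) Under $\mathbb Q$, the variable $Y=\Delta/(\delta\sqrt t)$ is centered. Its second moment is at least $\sigma^2$ if $t\ge t_*$, and its fourth moment is at most $C$ by (i). The Hölder inequality gives $\mathbb Q[Y^+]=\frac12\mathbb Q|Y|\ge c$, and the Paley–Zygmund inequality gives $\mathbb Q(Y\ge c)\ge c$.

By (1), the distribution of $(X_{m+1},\dots,X_n)$ under $\mathbb Q_{m,x}$ is at least $\kappa^{-8}$ times its distribution under $\mathbb Q$. Changing $X_m$ changes $\Delta$ by at most $2\delta$. Hence $\mathbb Q_{m,x}(\Delta\ge c\delta\sqrt t)\ge c$ for $t\ge C$. Now cut the interval into $d$ blocks of length at least $t/(2d)\ge C$. By the Markov property, $\Delta\ge c\delta\sqrt{dt/2}$ with probability at least $c^d$. Choose $d$ according to $A$. ∎

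Fix an interval $[m,m+t]$ and condition on $\mathcal F_m$. For $m\le k\le m+t$, let $\zeta_k^i=(a,x_m,\dots,x_k)$ record the index $a$ of the time-$m$ ancestor of particle $i$, together with its ancestral positions. Let $f(a,x_m,\dots,x_{m+t})$ be bounded and nonnegative. It may depend on $\mathcal F_m$. Define
$$K(f)=\sum_{i=1}^Nf(\zeta_{m+t}^i)\qquad\text{and}\qquad U(f)=\sum_{a=1}^N\mathbb Q_{m,\xi_m^a}[f(a,X_m,\dots,X_{m+t})].$$
To compare these quantities, introduce
$$G_k^i=\frac{W_k^{\rm red}(\xi_{k-1}^{\tau_k^i},\xi_k^i)\,h_k^0(\xi_k^i)}{\sum_aw_{k-1}^ah_{k-1}^0(\xi_{k-1}^a)},\qquad\tilde w_k^i=\frac{w_k^ih_k^0(\xi_k^i)}{\sum_jw_k^jh_k^0(\xi_k^j)},\qquad\Lambda_k=\prod_{j=m+1}^k\frac1N\sum_iG_j^i .$$
Given $\mathcal F_{k-1}$, the $G_k^i$ are i.i.d. with mean one. Both $G_k^i$ and $N\tilde w_k^i$ lie in $[\kappa^{-6},\kappa^6]$. Let $f_k$ be obtained from $f$ by integrating out the positions after time $k$ with the kernels (1), and put
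$$\Sigma_k(f)=N\Lambda_k\sum_i\tilde w_k^if_k(\zeta_k^i)=\Lambda_{k-1}\sum_iG_k^if_k(\zeta_k^i),\tag{2}$$
where the second expression holds for $k>m$. Since
$$\mathbb E[G_k^if_k(\zeta_k^i)\mid\mathcal F_{k-1}]=\sum_a\tilde w_{k-1}^af_{k-1}(\zeta_{k-1}^a),$$
the process $\Sigma_k(f)$ is a martingale. Since $f_k^2\le(f^2)_k$, the conditional variance of its $k$-th increment is at most $\kappa^6\Lambda_{k-1}\Sigma_{k-1}(f^2)$.

Let $T$ be the first time at which $|\Lambda_k-1|>1/2$. Put $\Omega=\{T>m+t\}$ and $\Sigma^*(f)=\Sigma_{T\wedge(m+t)}(f)$. Then
$$\mathbb E\,\Sigma^*(f)=\Sigma_m(f)\asymp U(f),\qquad{\rm var}\,\Sigma^*(f)\le Ct\,U(f^2),\qquad\Sigma^*(f)\asymp K(f)\ \text{ on }\Omega.\tag{3}$$
Applying the Chebyshev inequality to $\Sigma^*(1)=N\Lambda_{T\wedge(m+t)}$ and to $\Sigma^*(f)$ proves the following.

**Lemma 2.2.** *There is a constant $c_*>0$ such that, conditionally on $\mathcal F_m$,*
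$$\mathbb P(\Omega^c)\le\frac{Ct}N,\qquad\mathbb E[K(f);\Omega]\le C\,U(f),\qquad\mathbb P(K(f)<c_*U(f),\,\Omega)\le\frac{Ct\,U(f^2)}{U(f)^2}.$$

## 3. UPPER BOUND ON TIME AVERAGES

Let $W_k=W_k^{\rm imp}W_k^{\rm red}$, $R_k=W_kP_k$ and $h_k=R_{k+1}\cdots R_n1$. The analogue of (1) holds for these kernels with a larger constant, and $\rho$ is enlarged accordingly. Define
$$Y_k^i=\frac{u_{k-1}^{\tau_k^i}\,W_k(\xi_{k-1}^{\tau_k^i},\xi_k^i)\,h_k(\xi_k^i)}{\langle\mu_{k-1}^N,h_{k-1}\rangle}\qquad\text{and}\qquad\bar Y_k=\frac1N\sum_iY_k^i .$$
Given $\mathcal F_{k-1}$, the $Y_k^i$ are i.i.d. with mean one, and $Y_k^i\asymp u_{k-1}^{\tau_k^i}$. Hence
$$\mathbb E[(Y_k^i)^2\mid\mathcal F_{k-1}]\asymp NI_{k-1}\qquad\text{and}\qquad Y_k^i\le CN\sqrt{I_{k-1}}.\tag{4}$$

The next lemma combines the usual telescoping decomposition [4] with standard estimates for self-normalized importance sampling [1].

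**Lemma 3.1.** *If $|\phi|\le1$, then $\langle\mu_n^N-\mu_n,\phi\rangle=\sum_{k=0}^ne_k$, where*
$$\mathbb E[e_k^2\mid\mathcal F_{k-1}]\le C\rho^{2(n-k)}I_{k-1}\qquad\text{and}\qquad|\mathbb E[e_k\mid\mathcal F_{k-1}]|\le C\rho^{n-k}I_{k-1}.$$

*Proof.* The function $\phi_k=R_{k+1}\cdots R_n\phi/h_k$ has oscillation at most $2\rho^{n-k}$. Put $\Phi_k=\langle\mu_k^N,h_k\phi_k\rangle/\langle\mu_k^N,h_k\rangle$ and $e_k=\Phi_k-\Phi_{k-1}$. Then $\Phi_n=\langle\mu_n^N,\phi\rangle$ and $\Phi_{-1}=\langle\mu_n,\phi\rangle$. Both $\Phi_k$ and $\Phi_{k-1}$ are averages of $\phi_k$, so $|e_k|\le2\rho^{n-k}$. Moreover
$$e_k=\frac1N\sum_iY_k^i\,(\phi_k(\xi_k^i)-\Phi_{k-1})+e_k\,(1-\bar Y_k),$$
and the terms of the sum are conditionally independent and centered. The first bound follows from (4). The second follows from the Cauchy–Schwarz inequality applied to $e_k(1-\bar Y_k)$. ∎

It remains to control $I_k$. A large value of $I_k$ makes the logarithm of the estimated normalizing constant drift downwards. This is the relation between overlap and free energy used for directed polymers in [2, 3]. Here the total drift is bounded by considering, on the same particles, the mirror model with importance factors $1/W_k^{\rm imp}$.

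**Theorem 3.2.** *Under Assumption M, for all $n\ge0$, $N\ge1$ and $|\phi|\le1$,*
$$\frac1{n+1}\sum_{k=0}^n\Big(\mathbb EI_k+\mathbb E\langle\mu_k^N-\mu_k,\phi\rangle^2+|\mathbb E\langle\mu_k^N-\mu_k,\phi\rangle|\Big)\le C\Big(\frac1N+\delta^2\Big).$$

*Proof.* Use (2) on $[-1,n]$ with $f=e^{\pm\Delta}$, where $\Delta=\Delta_{-1,n}$. It shows that
$$M^\pm=\frac{\Lambda_n\sum_iw_n^ie^{\pm S_n^i}}{\mathbb Q[e^{\pm\Delta}]}$$
both have mean one. It also gives $\Sigma_k(e^\Delta)/\Sigma_{k-1}(e^\Delta)=\bar Y_k$, so that $M^+=\prod_{k=0}^n\bar Y_k$. By the Cauchy–Schwarz inequality and Lemma 2.1(i),
$$M^+M^-\ge\Lambda_n^2\,e^{-C(n+1)\delta^2}.$$
The Jensen inequality gives $\mathbb E\log M^-\le0$. Each factor of $\Lambda_n$ is at least $\kappa^{-6}$, with conditional mean one and conditional variance at most $C/N$, so $\mathbb E\log\Lambda_n\ge-C(n+1)/N$. With $\psi(x)=x-1-\log x$, it follows that
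$$\sum_{k=0}^n\mathbb E\,\psi(\bar Y_k)=-\mathbb E\log M^+\le C(n+1)\,\varepsilon^2.\tag{5}$$

Condition on $\mathcal F_{k-1}$, and let $v_k$ be the variance of $\bar Y_k$. The summands $Y_k^i/N$ lie in $[0,C]$, so $\mathbb E(\bar Y_k-1)^3\le Cv_k$, and therefore $\mathbb E[(\bar Y_k-1)^2(1+\bar Y_k)]\le Cv_k$. Since $\psi(x)\ge(x-1)^2/(2(1+x))$, the Cauchy–Schwarz inequality yields
$$\mathbb E[\psi(\bar Y_k)\mid\mathcal F_{k-1}]\ge c\,v_k .\tag{6}$$
By (4), $v_k\ge cI_{k-1}-1/N$. Thus (5) gives $\sum_{k=0}^n\mathbb EI_{k-1}\le C(n+1)\varepsilon^2$ for every $n$.

By Lemma 3.1, the mean square error and the absolute bias at time $j$ are at most $C\sum_{k\le j}\rho^{j-k}\,\mathbb EI_{k-1}$. Summing over $j$ completes the proof. ∎

## 4. UPPER BOUND AT EVERY TIME

The main step is that resampling restores the effective sample size, with a probability bounded below, however unequal the weights are.

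**Lemma 4.1.** *There are $c_0\in(0,1)$ and $C_0$ such that, for $1\le t\le c_0/\varepsilon^2$ and $y>0$,*
$$\mathbb P(J_{m+t}>yJ_m\mid\mathcal F_m)\le C\,(tJ_m+1/y),\tag{7}$$
$$\mathbb P(J_{m+t}\le C_0/t\mid\mathcal F_m)\ge c_0 .\tag{8}$$

*Proof.* Condition on $\mathcal F_m$. Since $\delta^2t\le1$, Lemma 2.1(i) gives $\mathbb Q_{m,x}[e^\Delta]\asymp\mathbb Q_{m,x}[e^{2\Delta}]\asymp1$. For $f=e^{S_m^a+\Delta}$ one has $J_{m+t}=K(f^2)/K(f)^2$ and $U(f^2)/U(f)^2\asymp J_m\ge1/N$. Hence (7) follows from Lemma 2.2 and the Markov inequality.

To prove (8), let $\eta\le1/2$ be a constant to be fixed in Step 2, and assume $t\le\eta^2/\varepsilon^2$. If $t\le1/\eta$, the bound $J_{m+t}\le1$ suffices. Otherwise, let $H$ be a set of $r=\lceil\eta t\rceil\le2\eta t$ indices with the largest values of $S_m^a$. Let $\mathcal E$ be the event that exactly one member of $H$ has descendants at time $m+t$. Let $f^a$ equal $e^\Delta$ on lines issued from $a$ and zero on other lines, and put $f^H=\sum_{a\in H}f^a$.

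*Step 1: two survivors are unlikely.* This is a form of Kolmogorov's estimate for critical branching processes. Fix $a\in H$, and put $V_k=\Sigma_k(1_{H\setminus\{a\}})$, where the indicator refers to the ancestor index. On $\{T\ge k\}$, given $\mathcal F_{k-1}$, formula (2) writes $V_k$ as a sum of i.i.d. terms $\chi_i$. They have mean $V_{k-1}/N$ and take values in $\{0\}\cup[c_1,C_1]$, where $c_1=\kappa^{-6}/2$ and $C_1=3\kappa^6/2$.

Put $c_2=c_1/6$. Recall that $e^{-z}\ge1-z+z^2/3$ on $[0,1]$ and $1-z\ge e^{-z-z^2}$ on $[0,1/2]$. If $0<\theta\le1/C_1$ and $V_{k-1}\le c_2N$, these inequalities give
$$\mathbb E[e^{-\theta V_k}\mid\mathcal F_{k-1}]\ge\Big(1-(\theta-2c_2\theta^2)\frac{V_{k-1}}N\Big)^N\ge e^{-(\theta-c_2\theta^2)V_{k-1}}.$$
Define $\theta_{m+t}=1/C_1$ and $\theta_{k-1}=\theta_k-c_2\theta_k^2$. Then $1/\theta_{k-1}\ge1/\theta_k+c_2$, so $\theta_m\le1/(c_2t)$. The nondecreasing functions
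$$\varphi_k(v)=\min\Big(1,\ 1-e^{-\theta_kv}+\frac v{c_2N}\Big)$$
satisfy $\mathbb E[\varphi_k(V_k)\mid\mathcal F_{k-1}]\le\varphi_{k-1}(V_{k-1})$ on $\{T\ge k\}$. This also holds when $V_{k-1}>c_2N$, because the right side is then one.

In the same way write $\Sigma_k(f^a)=\sum_i\chi_i'$. The pairs $(\chi_i,\chi_i')$ are conditionally independent, and $\chi_i\chi_i'=0$. Given $\mathcal F_{k-1}$, therefore,
$$\mathbb E[\chi_i'\,\varphi_k(V_k)]=\mathbb E[\chi_i']\;\mathbb E[\varphi_k(V_k-\chi_i)]\le\mathbb E[\chi_i']\;\mathbb E[\varphi_k(V_k)].$$
So $\Sigma_k(f^a)\varphi_k(V_k)$, stopped at $T$, is a supermartingale. Initially $\varphi_m(V_m)\le Cr/t\le C\eta$. On $\Omega$, if another member of $H$ has descendants at time $m+t$, then $\varphi_{m+t}(V_{m+t})\ge1-e^{-c_1/C_1}$. Summing over $a\in H$ gives
$$\mathbb E[\Sigma^*(f^H);\,\Omega\setminus\mathcal E]\le C\eta\,\Sigma_m(f^H).$$

*Step 2: one large family survives.* By (3), the variable $\Xi=\Sigma^*(f^H)/\Sigma_m(f^H)$ has mean one and second moment at most $1+Ct/r\le C/\eta$. Since $\mathbb P(\Omega^c)\le C\eta^2$, the Cauchy–Schwarz inequality gives $\mathbb E[\Xi;\Omega^c]\le C\sqrt\eta$.

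Fix $\eta$, depending only on $\kappa$, so small that $\mathbb E[\Xi;\Omega\cap\mathcal E]\ge1/2$. By the Paley–Zygmund inequality and (3), there is a constant $p>0$ such that
$$\mathbb P\big(\Omega\cap\mathcal E\cap\{K(f^H)\ge ct\}\big)\ge4p .\tag{9}$$

*Step 3: the other families.* Scale the numbers $\omega^a\propto e^{S_m^a}$ so that $\min_{a\in H}\omega^a=1$. Then $\omega^a\le1$ outside $H$. Put $\nu=\sum_{a\notin H}\omega^a$ and $g=1_{\{a\notin H\}}\,\omega^ae^\Delta$, so that $U(g)\ge c\nu$ and $U(g^2)\le C\nu$. By Lemma 2.2, for a large constant $C'$, each of the following three statements fails on $\Omega$ with probability at most $p$:
$$K((f^H)^2)\le C't,\qquad K(g^2)\le C'\nu,\qquad\big[\,K(g)\ge c\nu\ \text{ or }\ \nu\le C't\,\big].$$
With probability at least $p$ they all hold together with the event in (9). If $\omega_*\ge1$ is the weight of the unique survivor in $H$, then
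$$J_{m+t}=\frac{\omega_*^2K((f^H)^2)+K(g^2)}{(\omega_*K(f^H)+K(g))^2}\le C\,\frac{\omega_*^2t+\nu}{(\omega_*t+\nu)^2}\le\frac Ct .$$
This proves (8) with $c_0=\min(\eta^2,p)$. ∎

**Theorem 4.2.** *Under Assumption M, for all $n\ge0$, $N\ge1$, $|\phi|\le1$ and $x\ge1$,*
$$\mathbb P(I_n>x\varepsilon^2)+\mathbb P(|\langle\mu_n^N-\mu_n,\phi\rangle|>x\varepsilon)\le Ce^{-c\sqrt{\log x}}.$$

*Proof.* Let $j\ge1$ be an integer, $b=2^j$ and $s=\lfloor c_0\varepsilon^{-2}b^{-j-1}\rfloor$. The bound on $I_n$ follows from
$$\mathbb P(J_n>Cb^{j+1}\varepsilon^2)\le(1-c_0)^j+C/b,\tag{10}$$
since $b^{j+1}=2^{j(j+1)}$.

If $s=0$, then (10) holds because $J_n\le1$. If $n+1<sb^j$, then $n+1\le N/b$, and (10) follows from (7) with $m=-1$ and $y=b$.

In the remaining case, consider the times $m_i=n-sb^i$ for $i=j,\dots,0$. For $i\ge1$, by (8), the event $\{J_{m_{i-1}}\le2C_0/(sb^i)\}$ has probability at least $c_0$ given $\mathcal F_{m_i}$. Thus one of these $j$ events occurs, except with probability $(1-c_0)^j$. When the first one occurs, $sb^{i-1}$ steps remain. By (7) with $y=b$, one then has $J_n\le2C_0/s\le Cb^{j+1}\varepsilon^2$, except with conditional probability $C/b$. This proves (10).

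If the error exceeds $x\varepsilon$, then $|e_{n-l}|>(1-\sqrt\rho)\rho^{l/2}x\varepsilon$ for some $0\le l\le n$. By Lemma 3.1, this event has probability at most
$$\mathbb P(I_{n-l-1}>x\rho^{-l/2}\varepsilon^2)+C\rho^{l/2}/x\ \le\ Ce^{-c\sqrt{\log x}}\,e^{-c\sqrt l}.$$
Summing over $l$ completes the proof. ∎

## 5. LOWER BOUND

**Theorem 5.1.** *Under Assumptions M and D, for all $N\ge1$, $n\ge N-1$ and $x\ge1$,*
$$\mathbb P(I_n<\delta^2/x)\le Cx^{-1/3}.\tag{11}$$
*If $n\ge N$, $|\phi|\le1$ and ${\rm var}(\phi,\lambda_n)\ge s^2>0$, then*
$$\mathbb P\big(|\langle\mu_n^N-\mu_n,\phi\rangle|\ge c_s\,\varepsilon\big)\ge c_s,\tag{12}$$
*where $c_s>0$ depends only on $\kappa,\sigma,t_*$ and $s$.*

The argument of Section 3 cannot simply be reversed, because the drift in (5) might come from rare extinctions of very heavy families. The proof instead follows the upper edge of the log-weights through a sequence of shrinking time scales.

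*Proof.* *Step 1: the scales.* Fix an integer $b\ge8$ with $c_*q(1)\ge1/b$. Let $A\ge1$ be a constant to be chosen in Step 3, and put $B=\lceil q(1)/q(A)\rceil$. For an integer $L\ge1$, define
$$t_0=\Big\lceil\frac{\max(t(1),t(A))}{\delta^2}\Big\rceil,\qquad t_j=4^jt_0,\qquad\beta_j=\frac1{\delta\sqrt{t_j}},\qquad r_j=b^jLt_0 .$$
It suffices to prove
$$\mathbb P\big(J_n<1/(L^2r_0)\big)\le C/L,\tag{13}$$
since $L^2r_0\le CL^3/\delta^2$. If $r_0>N$, this follows from $J_n\ge1/N$, so assume $r_0\le N$.

Let $j_*$ be the smallest $j\ge0$ with $Br_{j+1}>N$. Put $n_0=n$, and $n_j=n_{j-1}-t_j$ for $1\le j\le j_*$. For these $j$ one has $t_j\le2^{-j}r_j\le2^{-j}N$, so $n_{j_*}\ge0$. Let $x_j$ be the $r_j$-th largest of the $S_{n_j}^i$, and set
$$Z_j=\frac1{r_j}\sum_{i=1}^N\min\big(1,\,e^{\beta_j(S_{n_j}^i-x_j)}\big).$$
At the coarsest scale, $Z_{j_*}\le N/r_{j_*}\le bB$.

*Step 2: the edge advances.* Fix $1\le j\le j_*$, and work on $[n_j,n_{j-1}]$ conditionally on $\mathcal F_{n_j}$. Let $y$ be the $(Br_j)$-th largest log-weight at time $n_j$, and put
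$$z=\max(x_j,\ y+A/\beta_j),\qquad\mathcal G_j=\Omega\cap\{x_{j-1}\ge z\}.$$
Let $f$ be the indicator of $\{S_{n_j}^a+\Delta\ge z\}$. By Lemma 2.1(ii), $U(f)\ge q(1)r_j$ if $z=x_j$, and $U(f)\ge q(A)Br_j\ge q(1)r_j$ otherwise. In both cases $c_*U(f)\ge r_{j-1}$. Since $K(f)\ge r_{j-1}$ implies $x_{j-1}\ge z$, Lemma 2.2 gives
$$\mathbb P(\mathcal G_j^c\mid\mathcal F_{n_j})\le Ct_j/r_j\le C\,2^{-j}/L .\tag{14}$$

*Step 3: contraction.* Note that $\beta_{j-1}=2\beta_j$. On $\mathcal G_j$, one has $r_{j-1}Z_{j-1}\le K(g)$, where
$$g=\min\big(1,\,e^{2\beta_j(S_{n_j}^a+\Delta-z)}\big).$$
The $Br_j$ highest ancestors contribute at most $Br_j$ to $U(g)$. Every other ancestor has $S_{n_j}^a\le y\le x_j$, so that
$$e^{2\beta_j(S_{n_j}^a-z)}\le e^{-A}\,e^{\beta_j(S_{n_j}^a-x_j)}.$$
Also $\mathbb Q_{n_j,x}[e^{2\beta_j\Delta}]\le C$ by Lemma 2.1(i). Hence $U(g)\le r_j(B+Ce^{-A}Z_j)$, and Lemma 2.2 yields
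$$\mathbb E[Z_{j-1};\mathcal G_j\mid\mathcal F_{n_j}]\le C_2\,b\,(B+e^{-A}Z_j),$$
where $C_2$ depends only on $\kappa$. Choose $A$ so that $C_2be^{-A}\le1/2$. Iterating from $j_*$ down to $1$ gives $\mathbb E[Z_0;\bigcap_j\mathcal G_j]\le C$. Together with (14), this shows that $\mathbb P(Z_0>L)\le C/L$.

The $r_0$ largest of the numbers $e^{S_n^i-x_0}$ are at least one. Since $\beta_0\le1$, the others sum to at most $r_0(Z_0-1)$. The $r_0$ largest thus carry a fraction at least $1/Z_0$ of the total, and the Cauchy–Schwarz inequality gives $J_n\ge1/(r_0Z_0^2)$. This proves (13), hence (11).

*Step 4: the error.* In this step constants may depend on $s$. With $\bar\phi=\phi-\langle\mu_n,\phi\rangle$,
$$\langle\mu_n^N-\mu_n,\phi\rangle=\frac\Gamma{\bar Y_n},\qquad\Gamma=\frac1N\sum_iY_n^i\,\bar\phi(\xi_n^i).\tag{15}$$
Condition on $\mathcal F_{n-1}$. The summands are i.i.d. and $P_n\ge\lambda_n/\kappa$, so
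$$\mathbb E\,\Gamma^2\ge\frac1N\,\mathbb E[(Y_n^1\bar\phi(\xi_n^1))^2]\ge cI_{n-1}.$$
By (4), each term $Y_n^i\bar\phi(\xi_n^i)/N$ is bounded by $C\sqrt{I_{n-1}}$. Therefore
$$\mathbb E\,\Gamma^4\le C(\mathbb E\,\Gamma^2)^2+CI_{n-1}\,\mathbb E\,\Gamma^2\le C(\mathbb E\,\Gamma^2)^2 .$$
By the Paley–Zygmund inequality, $|\Gamma|\ge c\sqrt{I_{n-1}}$ with probability at least some constant $2p>0$. By the Markov inequality, $\bar Y_n\le1/p$ with probability at least $1-p$. Finally, (11) and $I_{n-1}\ge1/N$ show that $I_{n-1}\ge c\varepsilon^2$ with probability at least $1/2$. This proves (12). ∎

**Remark 5.2 (Independent runs).** Discarding the importance weights also gives an error $O(\varepsilon)$ under Assumption M, by stability of the Feynman–Kac flow (see [4], and [5] for perturbation bounds beyond strong mixing). But the bias is then of order $\delta$ in general, whereas Theorem 3.2 gives $O(\varepsilon^2)$ on time average.

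Consequently, the mean of $R$ independent copies of $\langle\mu_k^N,\phi\rangle$ has time-averaged $L^1$ error at most $C(\varepsilon^2+\varepsilon/\sqrt R)$. With $N=R=\lceil\delta^{-2}\rceil$ this is $O(\delta^2)$. Under the hypotheses of (12), a single run of any size has long-time error at least $c_s^2\delta$ in $L^1$.

## 6. EXACT CONSTANT IN A TWO-STATE MODEL

Let $E=\{-1,1\}$, let every $P_k(x,\cdot)$ be uniform, and take
$$W_k^{\rm red}\equiv1,\qquad W_k^{\rm imp}(x,x')=e^{\delta x'},\qquad\phi(x)=x .$$
Assumptions M and D hold with $\kappa=\sigma=t_*=1$, and $\langle\mu_n,\phi\rangle=\tanh\delta$. Using $e^{\delta x}(x-\tanh\delta)=x/\cosh\delta$, the quantities in (6) and (15) satisfy
$$v_k=(1+\tanh^2\delta)\,I_{k-1}-\frac1N\qquad\text{and}\qquad\mathbb E[\Gamma^2\mid\mathcal F_{n-1}]=\frac{I_{n-1}}{\cosh^4\delta}.\tag{16}$$
The asymptotic variance in the central limit theorem for $\langle\mu_n^N,\phi\rangle$ is $(1+\tanh^2\delta)^n/\cosh^4\delta$.

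**Theorem 6.1.** *In this model the two limits below exist for every $N$ and $\delta$. As $N\to\infty$ and $\delta\to0$, at arbitrary relative rates,*
$$\lim_{n\to\infty}\mathbb EI_n\ \sim\ \lim_{n\to\infty}\mathbb E\langle\mu_n^N-\mu_n,\phi\rangle^2\ \sim\ \frac1N+\delta^2 .$$

*Proof.* *Step 1: an exact balance.* Draw the parents and the signs at all times $k\in\mathbb Z$, and define the differences $S_k^i-S_k^j$ by summing back to the common ancestor. The depth of the common ancestor of a whole generation has a geometric tail. The resulting weighted system is stationary. At time $n$ it coincides with the algorithm started at time $0$, with probability tending to one. The limits therefore exist and equal the stationary expectations. Work from now on with the stationary system, normalized by $\sum_iS_0^i=0$.

Put $F_k(\beta)=\log\sum_ie^{\beta S_k^i}$ and $I_k(\beta)=e^{F_k(2\beta)-2F_k(\beta)}$, so that $I_k=I_k(1)$. For $0<\beta\le1$, Theorems 3.2 and 5.1, applied with $\beta\delta$ in place of $\delta$, give
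$$\mathbb EI_k(\beta)\le C(1/N+\beta^2\delta^2)\qquad\text{and}\qquad\mathbb P(I_k(\beta)<\beta^2\delta^2/x)\le Cx^{-1/3}.\tag{17}$$
The empirical mean $\bar S_k$ of the log-weights is a martingale, and $F_k(1)-\bar S_k$ is stationary and integrable. So the increments of $F_k(1)$ have mean zero. Since $\bar Y_k=e^{F_k(1)-F_{k-1}(1)}/\cosh\delta$, it follows that
$$\mathbb E\,\psi(\bar Y_k)=\log\cosh\delta .\tag{18}$$
Put $d_k=\bar Y_k-1$. The aim is to replace $\psi(\bar Y_k)$ by $d_k^2/2$ in (18). This requires showing that rare large drops of $F_k(1)$ are negligible.

*Step 2: large drops.* Assume $\varepsilon\le1$. Put $t=\lceil\varepsilon^{-2}\rceil$, $b=\varepsilon\sqrt N\ge1$, $D(\beta)=F_0(\beta)-F_t(\beta)$ and $D=D(1)$. The claim is that
$$\mathbb E\,(D^+)^{3/2}\le C.\tag{19}$$
Let $\pi_\beta^i=e^{\beta S^i-F(\beta)}$, at any given time. For $\beta\le1/2$, the Jensen inequality gives
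$$e^{F(1)-F(\beta)/\beta}=\sum_i(\pi_\beta^i)^{1/\beta}\ge I(\beta)^{1/\beta-1},\qquad e^{F(\beta)-\beta F(1)}=\sum_i(\pi_1^i)^\beta\ge I(1)^{\beta-1}.$$
Using the first inequality at time $t$ and the second at time $0$ yields
$$\beta D\le D(\beta)+\log^+\frac{I_0(1)}{I_t(\beta)}.\tag{20}$$

By (17) and $I_t(\beta)\ge1/N$, one has $I_0(1)\le\varepsilon^2/\beta^2$ and $I_t(\beta)\ge\beta^8\varepsilon^2/2$, except with probability $C\beta^2$. Lemma 2.2 with $f=e^{\beta(S_0^a+\Delta)}$ shows that $D(\beta)\le C$, except with probability $Ct\,\mathbb EI_0(\beta)\le C(\beta^2+b^{-2})$. Taking $\beta=x^{-7/8}$ in (20) gives, for $x\ge C$,
$$\mathbb P(D>x)\le C\,(x^{-7/4}+b^{-2}).\tag{21}$$

For the far tail take $\beta=1/(2b)$, so that $\beta^2\delta^2\le1/(4N)$. Given the genealogy, $S_0^i-S_t^j$ is $\delta$ times a sum of $t+2\Theta$ independent signs, where $\Theta$ counts the generations $k\le0$ in which the two lines are distinct. Since $\mathbb P(\Theta>l)\le e^{-l/N}$ and $t\le2N$,
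$$\mathbb E\,e^{D(\beta)}\le\frac1{N^2}\sum_{i,j}\mathbb E\,e^{\beta(S_0^i-S_t^j)}\le\max_{i,j}\mathbb E\,e^{(t+2\Theta)/(8N)}\le C.$$
The ratio in (20) is at most $NI_0(1)$, which is at least one and has mean at most $Cb^2$. The Cauchy–Schwarz inequality gives $\mathbb E\,e^{\beta D/2}\le Cb$, hence
$$\mathbb P(D>x)\le Cb\,e^{-x/(4b)}.\tag{22}$$
Integrate $x^{1/2}\,\mathbb P(D>x)$, using (21) up to $x=16b\log(2b)$ and (22) beyond. This proves (19).

*Step 3: quadratic approximation.* The martingale $\sum_{j=1}^kd_j$, $k\le t$, has second moment at most $Ct\varepsilon^2\le C$. By (19), the nonnegative variable
$$\Psi=\sum_{k=1}^t\psi(\bar Y_k)=\sum_{k=1}^td_k+D+t\log\cosh\delta$$
is therefore bounded in $L^{3/2}$. For $k\le t$, write
$$I_k=I_0\;e^{F_k(2)-F_0(2)}\;e^{2(F_0(1)-F_k(1))}.$$
The middle factor is a submartingale with mean at most $\cosh^t(2\delta)\le C$. Also $F_0(1)-F_k(1)\le\Psi+|\sum_{j\le k}d_j|$. By the Doob inequalities, $\max_{0\le k\le t}I_k/\varepsilon^2$ is bounded in probability. By (4),
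$$\mathbb E[d_k^4\mid\mathcal F_{k-1}]\le CI_{k-1}^2.\tag{23}$$

Fix $\eta\in(0,1/2)$, and let $\mathcal B_k=\{|d_k|>\eta\}\cup\{I_{k-1}>\eta^3\}$. For each fixed $x$, (23) bounds the probability that $|d_k|>\eta$ and $I_{k-1}\le x\varepsilon^2$ for some $k\le t$ by $Ctx^2\varepsilon^4/\eta^4$, which tends to zero with $\varepsilon$. Hence $\mathbb P(\bigcup_{k=1}^t\mathcal B_k)\to0$. Stationarity and the $L^{3/2}$ bound now give
$$t\,\mathbb E[\psi(\bar Y_1);\mathcal B_1]\le\mathbb E\Big[\Psi;\bigcup_{k=1}^t\mathcal B_k\Big]\longrightarrow0 .$$
By (6), it follows that $\mathbb E[v_1;I_0>\eta^3]=o(\varepsilon^2)$. By (16), also $\mathbb E[I_0;I_0>\eta^3]=o(\varepsilon^2)$. By (23),
$$\mathbb E[d_1^2;\,|d_1|>\eta,\ I_0\le\eta^3]\le C\eta\,\varepsilon^2 .$$
Finally $|\psi(1+d)-d^2/2|\le C\eta d^2$ for $|d|\le\eta$. Letting $\varepsilon\to0$ and then $\eta\to0$ gives
$$\mathbb E\,\psi(\bar Y_1)=\tfrac12\,\mathbb Ev_1+o(\varepsilon^2)\qquad\text{and}\qquad\mathbb EI_0^2=o(\varepsilon^2).$$
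With (16) and (18), the first identity gives $\mathbb EI_0=1/N+\delta^2+o(\varepsilon^2)$.

*Step 4: the error.* By (15), the error $e=\Gamma/(1+d_1)$ at time $1$ satisfies $e-\Gamma=-\Gamma d_1+e\,d_1^2$ and $|e|\le2$. The bound (23) also holds with $\Gamma$ in place of $d_1$. Hence $\mathbb E(e-\Gamma)^2\le C\,\mathbb EI_0^2=o(\varepsilon^2)$, and (16) gives $\mathbb Ee^2\sim\varepsilon^2$. ∎

**Remark 6.2 (Low-variance resampling).** In this model, residual, stratified and systematic resampling give each particle exactly one offspring. The $S_n^i$ are then independent random walks, and their pairwise distances tend to infinity in probability. Thus $I_n\to1$ in probability. The last sign of the particle that dominates at time $n-1$ is uniform, so for every $N$ and $\delta$,
$$\lim_{n\to\infty}\mathbb E\langle\mu_n^N-\mu_n,\phi\rangle^2=1+\tanh^2\delta .$$
For each fixed $n$, the central limit theorem for $\langle\mu_n^N,\phi\rangle$ is the same as under multinomial resampling. The asymptotic variance therefore cannot distinguish a long-time mean square error close to $1/N+\delta^2$ from one close to $1$.

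## 7. CONCLUSION

Under strong mixing and nondegeneracy, the fixed-time rate $N^{-1/2}$ of [8] extends to all times only in the form $N^{-1/2}+\delta$, and this form is sharp. For $n\ge N$, a run behaves as a sample of size $\min(N,\delta^{-2})$. Beyond $\delta^{-2}$ particles, enlarging the run no longer improves the order of the long-time error, while averaging independent runs does. The protection against collapse comes from the resampling noise, and it can disappear when that noise is removed.

Some restrictions should be kept in mind. In general models, the mean square upper bound is proved on time average, and the upper bound at a given time holds in probability. The exact constant is proved only for the two-state model. The threshold $n\ge N$ has not been optimized. Finally, the results concern normalized distributions and the unmodified algorithm of [8]. They do not assert relative accuracy of the normalizing constants, and the lower bound does not cover truncated or discounted importance weights.
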